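\documentclass[a4paper]{elsarticle}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Pb}{P}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\rk}{rank}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat W}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Minimax-Regret Selection with Differential Noise:\\
Offsets Lose a Constant Factor on Matroids and $\Theta(\log n)$ in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Candidates are usually selected on the basis of estimates that are more reliable for some of them than for others. We consider a model in which the qualities of $n$ candidates are arbitrary, the law of the additive noise is known, and the decision maker minimizes worst-case regret. Mahdian, Mao and Wang proved that subtracting a fixed \emph{offset} from each estimate and taking the best is optimal up to a factor $57000$, provided that one candidate is selected and the noises are independent. We remove both restrictions. For independent noises and any matroid constraint, including budgets and group quotas, median offsets are optimal up to a factor $42$. For an arbitrary family of feasible sets and arbitrarily correlated noise, suitable offsets are optimal up to a factor $O(\log n)$. This order is tight, already for paths and bipartite matchings with independent symmetric noises. For one position and correlated noise, the factor is $O(\log\log n)$ and is not bounded by any constant. No moment assumption is needed. One of our priors has an analogue in a normal model that was developed to explain discrimination under differential variance.
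\end{abstract}

\maketitle

\section{Introduction}

\paragraph{\textbf{Selection from noisy estimates and the role of regret}}

A college admits a class, a firm hires a team, and a planner chooses the links of a route. Each picks a feasible set of large total quality, and each sees only estimates of the qualities. The errors can often be calibrated, since they come from a test or an instrument. A trustworthy prior on the qualities is harder to obtain. It is then natural to judge an algorithm by its \emph{worst-case regret} \cite{savage}: the expected quality that it loses relative to the best feasible set, when the qualities are least favorable. The smallest achievable value is the \emph{minimax regret}.

\paragraph{\textbf{Formal analysis of offset algorithms for a single position}}

Mahdian, Mao and Wang \cite{mmw} studied this criterion for the choice of one candidate under independent noises. They showed that a minimax algorithm may need to randomize, and that taking the largest estimate can be worse by an unbounded factor even if the estimates are unbiased. Their main theorem is that a simple correction suffices. If a suitable offset is subtracted from each estimate, then taking the largest corrected estimate has regret at most $57000$ times the minimax regret, for every choice of the noise laws.

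Offsets are attractive well beyond this setting, because they reduce a noisy problem to one call to a solver for the noiseless problem. The proof in \cite{mmw}, however, compares every candidate with a single best one and relies on independence. To our knowledge, no such guarantee was known for selecting $m$ candidates out of $n$, for other combinatorial constraints, or for correlated noise. This leaves the following question: \emph{how close to the minimax regret can offsets come in a general selection problem?}

\paragraph{\textbf{Differential variance and its role in lower bounds}}

The difficulty is to bound the regret of \emph{every} algorithm from below, for a noise law about which nothing is assumed. A useful point of comparison is the analysis of Emelianov, Gast, Gummadi and Loiseau \cite{eggl}. In their normal model, a group $G$ has quality variance $\eta_G^2$ and noise variance $\sigma_G^2$. An oblivious decision maker ranks the raw estimates, whereas a Bayesian one first shrinks them by the factor $\eta_G^2/(\eta_G^2+\sigma_G^2)$. With a common quality law and a small budget, the first favors the noisier group and the second favors the other group. The two are then compared through their selection rates.

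In a minimax problem we may choose the quality law. We do so in two ways. First, the two decision makers agree when the means and the shrinkage factors are the same for all groups, as happens with centered qualities and $\eta_G^2=k\sigma_G^2$. This choice has an analogue for every noise law: let the quality vector be a sum of $k$ copies of the noise. The oblivious choice is then Bayesian-optimal, so its regret is unavoidable. Second, we can make the two decision makers disagree. From the oblivious selection rates we build a quality law under which the Bayesian decision maker gains nothing from the high estimates that mislead the oblivious one, although good candidates produce such estimates too.

\paragraph{\textbf{Our model and overview of our results}}

The feasible selections form a family $\F\subseteq\{0,1\}^n$. The decision maker sees $\wh=w+\xi$, where $w\in\mathbb R^n$ is arbitrary and $\xi$ has a known law. Table~\ref{tab:results} bounds the ratio between the regret of the best offset algorithm and the minimax regret, in the worst case over each class of problems.

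\begin{table}[ht]
\centering
\caption{Factor lost by the best offset algorithm.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Feasible sets & Noise & Factor & Source\\
\midrule
one candidate & independent & at most $57000$ & \cite{mmw}\\
\midrule
arbitrary & arbitrary & at most $37+24\ln n$ & Theorem~\ref{thm:general}\\
knapsack, paths, matchings & independent & $\Omega(\log n)$ & Theorem~\ref{thm:tight}\\
bases of a matroid & independent & at most $42$ & Theorem~\ref{thm:matroid}\\
one candidate & arbitrary & $O(\log\log n)$, $\Omega(\sqrt{\log\log n})$ & Theorem~\ref{thm:single}\\
\bottomrule
\end{tabular}
\end{table}

The answer to our question is therefore $\Theta(\log n)$. A constant factor holds for all matroids under independent noise, with a much smaller constant than was known for one position. It fails if the matroid is replaced by an intersection of two matroids, and it fails if independence is dropped. For independent noises our offsets are trimmed means or medians, and they do not depend on $\F$.

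\paragraph{\textbf{Organization of the paper}}

Section~\ref{sec:model} defines the model and gives the basic lower bound. Section~\ref{sec:general} treats arbitrary constraints and noise. Section~\ref{sec:cases} gives better factors for matroids, for one position, and for normal noise. Section~\ref{sec:conclusion} lists what remains open. Every proof that is sketched in the text is given in full in \ref{app}.

\paragraph{\textbf{Related work}}

The closest work is \cite{mmw}. Its offsets balance two one-sided regrets and in general differ from ours. Its lower bound already uses a program over selection probabilities and hides rare good candidates behind the noise. Our proof for matroids shares this plan, but uses a different prior and an exchange argument that handles many positions at once. Azizzadenesheli et al.\ \cite{admpz} study one position with i.i.d.\ qualities and normal noises, and they measure reward instead of regret.

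The Bayesian treatment of unequal precision in \cite{eggl} goes back to Phelps \cite{phelps}. Neither work considers minimax regret. The upward bias of selected estimates is known as the optimizer's curse \cite{sw}. Gupta and Rusmevichientong \cite{gr} correct for it in large linear programs, where they compete asymptotically with the best policy of a given class.

Several of our tools are classical. The expected optimum of a sample-average maximization problem decreases with the sample size \cite{mak}; Lemma~\ref{lem:harmonic} shows that the minimax regret limits the speed of this decrease. We also use Brualdi's exchange theorem \cite{brualdi}, Naddef's diameter bound \cite{naddef}, barycentric spanners \cite{ak}, the correlation gap of matroids \cite{yan,cvz}, and almost universal hashing in the spirit of \cite{cw}.

\section{Model and selection algorithms}
\label{sec:model}

\subsection{The model of selection with known noise}

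There are $n\ge2$ candidates and a nonempty family $\F\subseteq\{0,1\}^n$ of feasible selections. We identify sets with their indicator vectors. The qualities form an unknown vector $w\in\mathbb R^n$. The decision maker observes $\wh=w+\xi$, where $\xi$ has a known law $\mu$ on $\mathbb R^n$. This law may be biased, discrete, correlated or non-integrable. The best total quality and the loss of a selection $x$ are
\[
h(w)=\max_{x\in\F}\ip wx,\qquad \ell(w,x)=h(w)-\ip wx\ge0 .
\]
Both functions are convex and positively homogeneous in $w$.

\subsection{Selection algorithms}

An algorithm is a measurable, possibly randomized, map from estimates to $\F$. Its regret and the minimax regret are
\[
\Reg(\alg)=\sup_{w\in\mathbb R^n}\E\,\ell\big(w,\alg(w+\xi)\big),\qquad
R=R(\mu)=\inf_{\alg}\Reg(\alg).
\]
The infimum is over all algorithms, with no limit on computation. In our upper bounds we assume $R<\infty$, as there is otherwise nothing to prove.

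\paragraph{Oblivious Algorithm}
Let $\hat x(z)$ be the first maximizer of $\ip z\cdot$ in a fixed ordering of $\F$. The oblivious algorithm returns $\hat x(\wh)$.

\paragraph{Offset Algorithm}
For a vector $\theta\in\mathbb R^n$ fixed before the estimates are seen, the offset algorithm returns $\hat x(\wh-\theta)$. We write $R^\theta$ for its regret. It is the oblivious algorithm for the noise $\xi-\theta$.

\subsection{Lower bounds from priors with a common shrinkage factor}

The regret of an algorithm is at least its expected loss under any prior on the qualities. We will also use three elementary properties of $R$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[(i)]
\item Adding a constant vector to the noise does not change $R$.
\item If $\mu(A)>0$, then $R(\mu(\cdot\mid A))\le R(\mu)/\mu(A)$.
\item If $\xi=\xi'+\xi''$ with independent summands, then the minimax regret for the noise $\xi'$ is at most $R$.
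\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the algorithm can subtract the constant. For (ii), the loss is nonnegative, so conditioning on $A$ multiplies its expectation by at most $1/\mu(A)$. For (iii), the algorithm can add a simulated copy of $\xi''$ to its input.
\end{proof}

The next lemma is the analogue of the choice $\eta_G^2=k\sigma_G^2$. All coordinates of the estimate are shrunk by the same factor $k/(k+1)$.

\begin{lemma}
\label{lem:matched}
Let $k\ge1$, let $\xi^1,\dots,\xi^{k+1}$ be independent copies of $\xi$, and let $S$ be their sum. For every $u\in\mathbb R^n$,
\begin{equation}
\label{eq:matched}
R\ \ge\ \E\left[\frac1{k+1}\sum_{j=1}^{k+1}h(u+S-\xi^j)-h\Big(u+\frac{k}{k+1}S\Big)\right].
\end{equation}
The expression in brackets is nonnegative.
\end{lemma}

\begin{proof}
The vector $W^j=u+S-\xi^j$ is independent of $\xi^j$, and $W^j+\xi^j=u+S$ for every $j$. Hence $X=\alg(u+S)$ satisfies $\E\ell(W^j,X)\le\Reg(\alg)$ for every $j$. The average of the $W^j$ is $\overline W=u+kS/(k+1)$. Therefore
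\[
\frac1{k+1}\sum_j\ell(W^j,X)=\frac1{k+1}\sum_jh(W^j)-\ip{\overline W}X\ \ge\ \frac1{k+1}\sum_jh(W^j)-h(\overline W).
\]
The right side is nonnegative by convexity. Take expectations and then the infimum over algorithms.
\end{proof}

For $k=1$ and an independent copy $\xi'$ of $\xi$, the lemma reads
\begin{equation}
\label{eq:J}
\E J_u(\xi,\xi')\le2R,\quad\text{where}\quad J_u(z,z')=h(u+z)+h(u+z')-h(2u+z+z')\ge0 .
\end{equation}

\subsection{Summary of main notation}

Table~\ref{tab:notation} collects the notation. We also write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$.

\begin{table}[ht]
\centering
\caption{Main notation.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
$w$, $\xi$, $\wh$ & qualities, noise and estimates\\
$\bar\xi_k$ & average of $k$ independent copies of $\xi$\\
$h(w)$, $\ell(w,x)$ & best total quality, and loss of the selection $x$\\
$\hat x(z)$ & best selection for the weights $z$\\
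$R$, $R^\theta$ & minimax regret, and regret with offsets $\theta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of the general model}
\label{sec:general}

We first show in Theorem~\ref{thm:general} that offsets never lose more than a logarithmic factor. We then show in Theorem~\ref{thm:tight} that they can lose this much.

\subsection{Offsets lose at most a logarithmic factor}

If $x^*$ is optimal for $w$, the oblivious choice $\hat x=\hat x(w+\xi)$ satisfies
\begin{equation}
\label{eq:simple}
\ell(w,\hat x)\le\ip\xi{\hat x-x^*}\le\ell(\xi,x^*).
\end{equation}
We relate the right side to $R$ by using the priors of Lemma~\ref{lem:matched} for many values of $k$ together.

\begin{lemma}
\label{lem:harmonic}
If $x\in\F$ and $\E\ell(\xi,x)<\infty$, then for every $k\ge2$,
\[
\E\ell(\xi,x)\le\big(1+\ln(k-1)\big)R+\E\ell(\bar\xi_k,x).
\]
\end{lemma}

\begin{proof}
Put $a_j=\E\ell(\bar\xi_j,x)$. By convexity, $0\le a_j\le a_1<\infty$. The bracket in \eqref{eq:matched} does not change when a linear function is subtracted from $h$, so we may replace $h$ by $\ell(\cdot,x)$. With $u=0$ and $j$ in place of $k$, homogeneity gives $R\ge j(a_j-a_{j+1})$. Divide by $j$ and sum over $1\le j<k$.
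\end{proof}

Define the \emph{trimmed mean} of a real random variable as its conditional mean on the closed interval between its quantiles of levels $1/(4n)$ and $1-1/(4n)$.

\begin{theorem}
\label{thm:general}
For every $\F\subseteq\{0,1\}^n$ and every noise law, there is $\theta\in\mathbb R^n$ such that
\[
R^\theta\le(37+24\ln n)\,R .
\]
If the coordinates of $\xi$ are independent, one can take $\theta_i$ to be the trimmed mean of $\xi_i$.
\end{theorem}

\begin{proof}[Proof Sketch]
Inequality \eqref{eq:J} has two consequences. With probability at least $1/2$, the relevant components of the noise lie in intervals of length $O(nR)$. Moreover, the noise outside this event adds only $O(R)$ to the regret, however large it is. On the event, we center the noise and apply Lemma~\ref{lem:harmonic} with $k$ polynomial in $n$, which makes its last term at most $R$. The full proof is in \ref{app:general}.
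\end{proof}

For independent noises, the algorithm thus needs $n$ one-dimensional averages and one call to a noiseless solver.

\subsection{The logarithmic factor cannot be removed}

Consider a firm that can hire either one senior candidate, numbered $0$, or any subset of $n$ junior candidates. This is a knapsack constraint. The estimate of the senior candidate is exact. The junior noises are independent and symmetric, and $|\xi_i|$ has the law of $\min(1/U,n)$ with $U$ uniform on $(0,1)$.

\begin{theorem}
\label{thm:tight}
In this instance, for all large $n$,
\[
R\le4n\qquad\text{and}\qquad R^\theta\ge\frac{n\ln n}{16}\quad\text{for every }\theta .
\]
The second bound also holds for every algorithm that maximizes $\ip{\wh}x-\pi(x)$, where $\pi:\F\to\mathbb R$ is any fixed penalty.
\end{theorem}

\begin{proof}[Proof Sketch]
When the junior qualities are all zero, the best-looking junior team is overestimated by about $(n\ln n)/2$. When they are far from zero, its estimate is unbiased. No fixed penalty suits both cases. However, the bias varies only logarithmically with each quality, so it can be estimated from the data up to $O(n)$. The full proof is in \ref{app:tight}.
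\end{proof}

The same instance can be written as a path problem. Join a source to a sink by one direct arc and by a chain of $n$ pairs of parallel arcs, and put noise on one arc of each pair only. It can also be written as a bipartite perfect matching problem. Take a cycle of length $2n$, double every second edge, and put noise on one copy of each doubled edge only. In both cases, subtracting the exactly known quality of the second member of each pair gives back the instance above. Hence Theorem~\ref{thm:general} is tight for paths and for common bases of two matroids.

\section{Notable special cases of the general model}
\label{sec:cases}

Theorem~\ref{thm:tight} combines two features: one decision moves many candidates at once, and the noise has many scales. In Sections~\ref{sec:matroid} and~\ref{sec:single} we remove the first feature. In Section~\ref{sec:normal} we remove the second.

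\subsection{Matroid constraints and independent noises}
\label{sec:matroid}

Assume that $\F$ is the family of bases of a matroid. Examples are all sets of $m$ candidates, and the spanning trees of a graph.

\begin{theorem}
\label{thm:matroid}
Let $\F$ be the family of bases of a matroid, let the coordinates of $\xi$ be independent, and let $\theta_i$ be a median of $\xi_i$. Then
\[
R^\theta\le42\,R .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We pair each wrongly selected candidate with a wrongly rejected one. In each pair, one of the two noises covers half of the quality gap, and we charge the loss to that candidate. The rates at which candidates are charged for being selected satisfy the rank constraints of the matroid. We use these rates to define a prior with rare good candidates. Since the rates are feasible, a decision maker who sees the qualities collects more than $78\%$ of the expected positive quality. One who sees the estimates collects at most $50\%$. Wrong rejections are handled in the dual matroid. The full proof is in \ref{app:matroid}.
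\end{proof}

For one position, this improves the factor $57000$ of \cite{mmw} to $42$.

The theorem also covers quotas. With two groups, the $\gamma$-rule of \cite{eggl} allows the sets of size $m$ in which the number of candidates from the first group lies in a given interval. If such sets exist, they are the bases of a matroid. Indeed, let $B,B'$ be allowed and let $i\in B\setminus B'$. If $B'\setminus B$ has a member of the group of $i$, exchange $i$ with it. Otherwise $B'$ has fewer members of that group than $B$, and any exchange moves the count toward that of $B'$. We obtain the following statement.

\begin{corollary}[Corollary of Theorem~\ref{thm:matroid}]
For independent noises of median zero and any feasible $\gamma$-rule, the oblivious algorithm restricted by the $\gamma$-rule has regret at most $42$ times that of any algorithm obeying the same rule. Here regret is measured against the best selection that obeys the rule.
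\end{corollary}

\subsection{One position and correlated noise}
\label{sec:single}

We return to the choice of a single candidate and allow the noises to be dependent, as they are when candidates share an evaluator.

\begin{theorem}
\label{thm:single}
Let $\F$ consist of the $n\ge3$ singletons. There are absolute constants $C,c>0$ with the following properties.
\begin{enumerate}[(i)]
\item For every noise law, if $\theta_i$ is a median of $\xi_i-\xi_1$, then $R^\theta\le C(1+\ln\ln n)R$.
\item For all large $n$, there is a noise law with $0<R<\infty$ such that $R^\theta\ge c\sqrt{\ln\ln n}\,R$ for every $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (i), the maximum of $n$ bounded averages is controlled after a polylogarithmic number of samples, so Lemma~\ref{lem:harmonic} can be stopped much earlier. For (ii), the noise of a candidate is the number of consecutive random hash tests that it passes. Some candidate almost always passes all the tests, which defeats offsets. The early tests use so little randomness that a better algorithm can enumerate their outcomes and discard implausible explanations of the data. The full proof is in \ref{app:single}.
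\end{proof}

\subsection{Normal noise and arbitrary constraints}
\label{sec:normal}

For normal noise, as in \cite{eggl}, one prior is enough and the argument is elementary.

\begin{corollary}[Corollary of Lemma~\ref{lem:harmonic}]
If $\xi$ is normal with any covariance matrix and $\theta=\E\xi$, then $R^\theta\le(2+\sqrt2)R$ for every $\F$.
\end{corollary}

\begin{proof}
Center the noise. Then $\bar\xi_2$ has the law of $\xi/\sqrt2$, so Lemma~\ref{lem:harmonic} with $k=2$ gives $(1-1/\sqrt2)\E\ell(\xi,x^*)\le R$. Now apply \eqref{eq:simple}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that correcting each estimate by a fixed offset loses a factor $\Theta(\log n)$ relative to the minimax regret in general selection problems, and at most a factor $42$ for matroids with independent noises. The guarantees come from priors chosen to control how a Bayesian decision maker shrinks the estimates.

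Some questions remain. For one position with correlated noise, we have not closed the gap between $\sqrt{\log\log n}$ and $\log\log n$. We do not expect our constants to be sharp. Finally, our negative results concern corrections fixed in advance. They do not exclude an efficient algorithm with data-dependent corrections that achieves a constant factor for paths or matchings.

\appendix

\section{Omitted proofs}
\label{app}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

We first derive two consequences of \eqref{eq:J}. An \emph{edge direction} is a vector $x-x'$, where $x$ and $x'$ are adjacent vertices of the convex hull of $\F$.

\begin{lemma}
\label{lem:tails}
Let $e$ be an edge direction. If the coordinates of $\xi$ are independent, $e$ may instead be the unit vector of a coordinate that is not constant on $\F$. Let $M$ be a median of $\ip\xi e$. Then for every $t>0$,
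\[
\Pb(\ip\xi e\ge M+t)\le4R/t\qquad\text{and}\qquad\Pb(\ip\xi e\le M-t)\le4R/t .
\]
\end{lemma}

\begin{proof}
Let $e=x-x'$ be an edge direction. Every point of $\F$ is a vertex of the convex hull, so there is $u_0$ whose maximizers over $\F$ are exactly $x$ and $x'$. Choose $u_1$ with $\ip{u_1}e=-M-t/2$, and put $u=u_1+Ku_0$. For fixed $z,z'$ and large $K$, the three maxima in $J_u(z,z')$ are attained in $\{x,x'\}$. Then
\begin{equation}
\label{eq:hinge}
J_u(z,z')=a^++b^+-(a+b)^+,\qquad a=\ip ze-M-\tfrac t2,\quad b=\ip{z'}e-M-\tfrac t2 .
\end{equation}
This is at least $t/2$ when one of $a,b$ is at least $t/2$ and the other is at most $-t/2$. For $(z,z')=(\xi,\xi')$, that event has probability at least $2\cdot p\cdot\frac12=p$, where $p=\Pb(\ip\xi e\ge M+t)$. Letting $K\to\infty$, Fatou's lemma and \eqref{eq:J} give $pt/2\le2R$.

Now let $e$ be the unit vector of coordinate $i$. By Lemma~\ref{lem:basic}(iii), inequality \eqref{eq:J} holds for the noise $\xi_ie$. Since $h(ae)=a^+$, the choice $u=-(M+t/2)e$ gives \eqref{eq:hinge} directly. In both cases, the lower tail follows by replacing $-t/2$ with $t/2$ in the choice of $u$.
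\end{proof}

The next lemma improves on \eqref{eq:simple}. It shows that the noise needs to be controlled only on an event of constant probability.

\begin{lemma}
\label{lem:bulk}
Let $x^*$ be optimal for $w$, and let $\mu(A)>0$. Then
\[
\E\ell\big(w,\hat x(w+\xi)\big)\le\frac{4R}{\mu(A)}+2\E\big[\ell(\xi,x^*)\mid\xi\in A\big].
\]
\end{lemma}

\begin{proof}
Fix $z,z'$ and write $\hat x=\hat x(w+z)$. We have
\begin{align*}
h(w/2+z)&\ge\ip{w/2+z}{\hat x}=h(w+z)-\ip w{\hat x}/2,\\
h(w/2+z')&\ge h(w)/2+\ip{z'}{x^*},\\
h(w+z+z')&\le h(w+z)+h(z').
\end{align*}
Together these give $\ell(w,\hat x)\le2J_{w/2}(z,z')+2\ell(z',x^*)$. Integrate $z$ against $\mu$ and $z'$ against $\mu(\cdot\mid A)$. Since $J_{w/2}\ge0$, its integral is at most $2R/\mu(A)$ by \eqref{eq:J}.
\end{proof}

We now prove the theorem, assuming $|\F|\ge2$. We need linearly independent vectors $e_1,\dots,e_d$, with $d\le n$, such that Lemma~\ref{lem:tails} applies to each of them and
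\begin{equation}
\label{eq:span}
\ell(z,x)\le n\sum_{l=1}^d|\ip z{e_l}|\qquad\text{for all }z\in\mathbb R^n,\ x\in\F .
\end{equation}
For independent noises, take the unit vectors of the coordinates that are not constant on $\F$. In general, choose among the edge directions a basis of their span with largest absolute determinant. By Cramer's rule, every edge direction has coefficients in $[-1,1]$ in this basis. Any two vertices of a $0/1$ polytope in $\mathbb R^n$ are joined by a path of at most $n$ edges \cite{naddef}. Hence every difference of two points of $\F$ has coefficients in $[-n,n]$, which gives \eqref{eq:span}.

Let $I_l$ be the closed interval between the quantiles of $\ip\xi{e_l}$ of levels $1/(4n)$ and $1-1/(4n)$. By Lemma~\ref{lem:tails}, its length is at most $32nR$. The event $A=\{\ip\xi{e_l}\in I_l\text{ for all }l\}$ has probability at least $1/2$. Choose $\theta$ with
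\[
\ip\theta{e_l}=\E[\ip\xi{e_l}\mid A]\qquad\text{for all }l .
\]
For independent noises, the vector of trimmed means has this property.

Let $\zeta$ have the law of $\xi-\theta$ given $A$. By Lemma~\ref{lem:basic}, its minimax regret is at most $2R$. Each $\ip\zeta{e_l}$ is centered and has standard deviation at most $16nR$. For $k=256n^6$ and any $x\in\F$, inequality \eqref{eq:span} therefore gives
\[
\E\ell(\bar\zeta_k,x)\le16n^3R/\sqrt k=R .
\]
By Lemma~\ref{lem:harmonic},
\[
\E\ell(\zeta,x)\le2R(1+\ln256+6\ln n)+R\le(14.1+12\ln n)R .
\]
Finally, Lemma~\ref{lem:bulk} for the noise $\xi-\theta$ gives $R^\theta\le8R+2(14.1+12\ln n)R\le(37+24\ln n)R$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

For a junior candidate, $\Pb(\xi_i>t)$ equals $1/2$ on $[0,1)$, equals $1/(2t)$ on $[1,n)$, and vanishes for $t\ge n$. Consequently,
\[
\E\xi_i^+=\frac{1+\ln n}2,\qquad\E\xi_i^2\le2n,\qquad\E\ln(1+|\xi_i|)\le\int_0^1\ln(1+1/u)\,du=2\ln2 .
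\]

\paragraph{Upper bound on $R$}
By symmetry, the bias of $(v+\xi_i)^+$ as an estimate of $v^+$ is
\[
b(v)=\E(v+\xi_i)^+-v^+=\int_{|v|}^\infty\Pb(\xi_i>t)\,dt .
\]
It equals $(1-|v|+\ln n)/2$ for $|v|\le1$ and $\frac12(\ln(n/|v|))^+$ for $|v|\ge1$. Put $c(v)=\frac12\big(\ln\frac n{1+|v|}\big)^+$. Then $|b(v)-c(v)|\le1/2$ and $|c(v+z)-c(v)|\le\frac12\ln(1+|z|)$. The function $\psi(y)=y^+-c(y)$ therefore satisfies
\[
|\E\psi(v+\xi_i)-v^+|\le\tfrac12+\ln2\le1.2 .
\]
It is $\frac32$-Lipschitz, so $\psi(v+\xi_i)$ has variance at most $9n/2$. Let $T=\sum_{i=1}^n\psi(\wh_i)$ and $V=\sum_{i=1}^nw_i^+$. By independence, $\E|T-V|\le1.2n+\sqrt{9/2}\,n\le3.4n$.

Hire the senior candidate if $w_0>T$. Otherwise hire the juniors with $\wh_i>0$. Since $h(w)=\max(w_0,V)$, choosing the wrong branch costs at most $|T-V|$. Within the junior branch, a wrong decision about candidate $i$ costs at most $|w_i|\Pb(\xi_i\ge|w_i|)\le1/2$ in expectation. Hence $R\le3.9n$.

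\paragraph{Lower bound for fixed penalties}
Offsets are the special case $\pi(x)=\ip\theta x$. Normalize $\pi(\{0\})=0$, and put $\Lambda=n(1+\ln n)/2$.

Suppose first that some $S\subseteq[n]$ has $\pi(S)\ge\Lambda/2$. Give quality $\Lambda$ to the juniors in $S$ and $-\Lambda$ to the other juniors, and set $w_0=|S|\Lambda-\Lambda/4$. With probability at least $1/2$ we have $\sum_{i\in S}\xi_i\le0$, and then $S$ has a lower score than $\{0\}$. Every selection other than $S$ loses at least $\Lambda/4$.

Suppose now that $\pi(S)<\Lambda/2$ for all $S\subseteq[n]$. Give quality $0$ to all juniors and set $w_0=\Lambda/4$. The sum $\sum_i\xi_i^+$ has mean $\Lambda$ and variance at most $n^2$. For large $n$, Chebyshev's inequality shows that it is at least $3\Lambda/4$ with probability at least $1/2$. Then $\{i:\xi_i>0\}$ has a higher score than $\{0\}$, and the loss is $\Lambda/4$.

In both cases the regret is at least $\Lambda/8\ge(n\ln n)/16$. \qed

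\subsection{Proof of Theorem~\ref{thm:matroid}}
\label{app:matroid}

By Lemma~\ref{lem:basic}(i), we may assume that $\theta=0$ and that every $\xi_j$ has median zero. Call a vector $r\ge0$ \emph{feasible} if $\sum_{j\in U}r_j\le\rk(U)$ for all $U\subseteq[n]$. The selection rates of any algorithm are feasible, and so is every smaller nonnegative vector. We use the following known inequality (see \cite{yan,cvz}) and include its short proof.

\begin{lemma}
\label{lem:rank}
Let $r$ be feasible, and let $U$ contain each $j$ independently with probability $r_j/2$. Then $\E\rk(U)\ge(1-e^{-1/2})\sum_jr_j$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $U_s$ contain each $j$ independently with probability $sr_j$, and put $g(s)=\E\rk(U_s)$. Then
\[
g'(s)=\sum_jr_j\Pb\big(j\notin\operatorname{span}(U_s\setminus\{j\})\big)\ge\sum_jr_j-\E\sum_{j\in\operatorname{span}(U_s)}r_j\ge\sum_jr_j-g(s).
\]
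Since $g(0)=0$, we get $g(s)\ge(1-e^{-s})\sum_jr_j$.
\end{proof}

The next lemma constructs the prior for one candidate.

\begin{lemma}
\label{lem:prior}
Let $t>0$ and $0\le p\le\Pb(\xi_j\ge t)$. There is a random variable $W$, independent of $\xi_j$, such that
\[
\Pb(W>0)\le p/2,\qquad\E W^+=tp/3,\qquad\E[Wf(W+\xi_j)]\le tp/6
\]
for every measurable $f:\mathbb R\to[0,1]$. The last expectation may be $-\infty$.
\end{lemma}

\begin{proof}
If $p=0$, take $W=0$. Otherwise, let $\mu_j$ be the law of $\xi_j$ and put $q=\mu_j([t,\infty))\ge p$. Set $W=Z-t/3$, where $Z$ has the following density with respect to $\mu_j$:
\[
\frac{tp}{3q\,(a-t/3)}\ \text{ for }a\ge t,\qquad0\ \text{ for }0<a<t,\qquad\kappa\ \text{ for }a\le0 .
\]
Here $\kappa$ is the normalizing constant. On $[t,\infty)$ the density is at most $p/(2q)$, so $\Pb(W>0)\le p/2$. Since $p/2\le q$ and $1/2\le\mu_j((-\infty,0])\le1-q$, the constant $\kappa$ exists and is at least $1$. Also, $\E W^+=\frac{tp}{3q}\cdot q=tp/3$.

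Define
\[
I=\int_{a\ge t}\int_{b\le0}f(a+b-t/3)\,\mu_j(db)\,\mu_j(da).
\]
Since $\Pb(\xi_j>0)\le1/2$, the event $Z\ge t$ contributes at most
\[
\frac{tp}{3q}\Big(I+\frac q2\Big)\le\frac t3I+\frac{tp}6
\]
to $\E[Wf(W+\xi_j)]$. On the event $Z\le0$ we have $W\le-t/3$. Keep only the part of this event where $\xi_j\ge t$. It gives the integral $I$ again, with the roles of quality and noise exchanged. The event $Z\le0$ thus contributes at most $-\kappa tI/3\le-tI/3$. Adding the two contributions proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:rates}
Let $B_0$ be a base. For each $j\notin B_0$ and finitely many $t>0$, let $\lambda_{jt}\ge0$ and $0\le p_{jt}\le\Pb(\xi_j\ge t)$, with $\sum_t\lambda_{jt}\le1$. Put $r_j=\sum_t\lambda_{jt}p_{jt}$ for $j\notin B_0$ and $r_j=0$ on $B_0$. If $r$ is feasible, then
\[
\Psi:=\sum_{j\notin B_0}\sum_t\lambda_{jt}\,t\,p_{jt}\le10.5\,R .
\]
\end{lemma}

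\begin{proof}
Draw the qualities independently as follows. On $B_0$, set $W_j=0$. For $j\notin B_0$, use the law of Lemma~\ref{lem:prior} for $(t,p_{jt})$ with probability $\lambda_{jt}$, and set $W_j=0$ with the remaining probability. Then $\Pb(W_j>0)\le r_j/2$ and $\sum_j\E W_j^+=\Psi/3$.

Let $X$ be the output of any algorithm. The pairs $(W_j,\xi_j)$ are independent across $j$. Hence the probability of selecting $j$, given $(W_j,\xi_j)$, is a function of $W_j+\xi_j$ alone. Lemma~\ref{lem:prior} gives $\E\ip WX\le\Psi/6$.

Any independent set can be completed to a base with elements of $B_0$, which have quality zero. So $h(W)$ is at least the largest weight of an independent set. By the greedy algorithm, this weight is $\int_0^\infty\rk\{j:W_j>\tau\}\,d\tau$. For each $\tau>0$, the vector $(2\Pb(W_j>\tau))_j$ is at most $r$ and hence feasible. Lemma~\ref{lem:rank} gives
\[
\E h(W)\ge2(1-e^{-1/2})\sum_j\E W_j^+=\tfrac23(1-e^{-1/2})\Psi .
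\]
It follows that $R\ge\big(\frac23(1-e^{-1/2})-\frac16\big)\Psi\ge0.0956\,\Psi\ge\Psi/10.5$.
\end{proof}

We now prove the theorem. Fix $w$, let $B_0$ be an optimal base, and let $\widehat B=\hat x(w+\xi)$. Brualdi's theorem \cite{brualdi} states that for every base $B$ there is a bijection $f_B:B\setminus B_0\to B_0\setminus B$ such that $(B\setminus\{j\})\cup\{f_B(j)\}$ is a base for every $j\in B\setminus B_0$. Fix one such bijection for each $B$. For a pair $j$ and $i=f_B(j)$, put
\[
t_j(B)=t_i(B)=(w_i-w_j)/2 .
\]
The loss of $B$ is the sum of $2t_j(B)$ over its pairs. When $B=\widehat B$, no exchange increases the estimated quality, so $\xi_j-\xi_i\ge2t_j(\widehat B)$. Hence $\xi_j\ge t_j(\widehat B)$ or $-\xi_i\ge t_i(\widehat B)$. Dropping the pairs with $t_j(\widehat B)\le0$, we obtain $\E\ell(w,\widehat B)\le2\Psi^++2\Psi^-$, where
\begin{align*}
\Psi^+&=\sum_{j\notin B_0}\E\big[t_j(\widehat B)\,\mathbf 1\{j\in\widehat B,\ \xi_j\ge t_j(\widehat B)>0\}\big],\\
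\Psi^-&=\sum_{i\in B_0}\E\big[t_i(\widehat B)\,\mathbf 1\{i\notin\widehat B,\ -\xi_i\ge t_i(\widehat B)>0\}\big].
\end{align*}

Consider $j\notin B_0$ that lies in some base; the other candidates contribute nothing to $\Psi^+$. Let $B_j$ be the first maximizer of the estimated quality among the bases that contain $j$. It is a function of the other noises, so it is independent of $\xi_j$. Moreover, $\widehat B=B_j$ whenever $j\in\widehat B$. For each of the finitely many $t>0$ that $t_j(B_j)$ takes with positive probability, put
\[
\lambda_{jt}=\Pb\big(t_j(B_j)=t\big),\qquad p_{jt}=\Pb\big(j\in\widehat B,\ \xi_j\ge t\ \big|\ t_j(B_j)=t\big).
\]
By independence, $p_{jt}\le\Pb(\xi_j\ge t)$. Also $\sum_t\lambda_{jt}p_{jt}\le\Pb(j\in\widehat B)$, so these rates are feasible. Lemma~\ref{lem:rates} gives $\Psi^+\le10.5R$.

Finally, replace every selection by its complement, and replace $(w,\xi)$ by $(-w,-\xi)$. This preserves all losses. It turns the problem into one on the dual matroid with the same $R$, and it turns $\Psi^-$ into $\Psi^+$. Thus $\Psi^-\le10.5R$, and $\E\ell(w,\widehat B)\le42R$. \qed

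\subsection{Proof of Theorem~\ref{thm:single}}
\label{app:single}

\paragraph{Part (i)}
Put $\zeta_i=\xi_i-\xi_1-\theta_i$, so that $\zeta_1=0$, and let $Z=\max_i\zeta_i$. Then $\ell(\xi-\theta,\{i\})=Z-\zeta_i$. Any two vertices of a simplex are adjacent, so Lemma~\ref{lem:tails} applies to each $\zeta_i$ with $i\ne1$. If $R=0$, it gives $\zeta=0$ almost surely, and then $R^\theta=0$. Otherwise, rescale so that $R=1$. Both tails of each $\zeta_i$ are then at most $4/t$.

We claim that if $r\ge1$ and $\Pb(Z\le r)\ge1/4$, then
\begin{equation}
\label{eq:boot}
\E[Z\mid Z\le r]\le\varphi(r):=6+24\ln r+4\ln\ln n .
\end{equation}
Condition the noise $\xi-\theta$ on $Z\le r$. Its minimax regret is at most $4$. Each $\zeta_i^+$ now lies in $[0,r]$ and has mean at most $1+\int_1^r(16/t)\,dt=1+16\ln r$. Take $k=\lceil r^2\ln n\rceil\ge2$ independent copies. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the largest of the $n$ averages of the $\zeta_i^+$ has expectation at most
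\[
1+16\ln r+r\sqrt{\ln n/(2k)}\le2+16\ln r .
\]
This bounds the last term of Lemma~\ref{lem:harmonic} for $x=\{1\}$. The other term is at most $4(1+2\ln r+\ln\ln n)$, which proves \eqref{eq:boot}.

For $r_0=8n$, a union bound gives $\Pb(Z\le r_0)\ge1/2$. Put $r_1=2\varphi(r_0)=O(\ln n)$ and $r_2=2\varphi(r_1)=O(1+\ln\ln n)$. Applying \eqref{eq:boot} and Markov's inequality twice, we get $\Pb(Z\le r_1)\ge1/4$ and then $\Pb(Z\le r_2)\ge1/8$.

Fix $w$ with a best candidate $i^*$. The event $\{Z\le r_2,\ \zeta_{i^*}>-64\}$ has probability at least $1/8-1/16=1/16$. By Lemma~\ref{lem:bulk}, the expected loss at $w$ is at most $64+2(r_2+64)$.

\paragraph{Part (ii): the noise}
Let $s$ be the largest integer such that, with $L=s^2$ and $Q_j=2^{L8^j}$, we have $Q_L^2\le n$. For large $n$, the maximality of $s$ gives $\ln n\le2^{5L}$. In particular, $s=\Omega(\sqrt{\ln\ln n})$. Note that $Q_j=Q_{j-1}^8$ and that $\Pi_j:=Q_1\cdots Q_j\le Q_j^{8/7}$. Put $\varepsilon=2^{-L}$.

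For each $j\in[L]$, fix a list of $Q_j^2$ functions from $[n]$ to $[Q_j]$ such that any two distinct candidates have the same image under at most a fraction $(1+\varepsilon)/Q_j$ of them. Such a list exists. Indeed, for uniformly random functions, Chernoff's bound shows that a given pair violates the condition with probability at most $\exp(-\varepsilon^2Q_j/3)\le\exp(-2^{6L}/3)<n^{-2}$.

A \emph{seed} $\omega$ specifies, for each level $j$, a function from the list and a value in $[Q_j]$. There are $Q_j^3$ choices at level $j$. Let $H_j$ be the preimage of the value under the function, and put
\[
A_0=[n],\qquad A_j=H_1\cap\dots\cap H_j,\qquad\xi^\omega_i=\max\{j:i\in A_j\}\in\{0,\dots,L\}.
\]
The noise is $\xi^\omega$ for a uniformly random seed. One candidate lies in $A_j$ with probability $1/\Pi_j$. Two distinct candidates both do so with probability at most $(1+\varepsilon)^L/\Pi_j^2$. By Chebyshev's inequality, every fixed set $S$ with $|S|\ge Q_j^2$, where $j\ge1$, satisfies
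\begin{equation}
\label{eq:hit}
\Pb(S\cap A_j=\emptyset)\le\Pi_j/|S|+(1+\varepsilon)^L-1\le Q_1^{-6/7}+2L\varepsilon .
\end{equation}

\paragraph{Part (ii): offsets have large regret}
Given $\theta$, let $i_0$ maximize $\theta_i$. Give quality $L-1$ to $i_0$ and quality $0$ to all other candidates. By \eqref{eq:hit} with $S=[n]$, with probability at least $1/2$ we have $A_L\ne\emptyset$ and $i_0\notin H_1$. Every member of $A_L$ then has a larger corrected estimate than $i_0$. Hence $R^\theta\ge(L-1)/2$. By part (i), this also shows that $R>0$. It remains to prove that $R\le3s$.

\paragraph{Part (ii): a better algorithm}
For a quality vector $w$ and an integer $b\ge0$, let $S_b=\{i:w_i\ge h(w)-b\}$. Let $j_b$ be the largest $j\in[L]$ with $|S_b|\ge Q_j^2$, or $0$ if there is none. The sequence $j_b$ is nondecreasing and lies in $[0,s^2]$. So there is $b\in\{0,\dots,s-1\}$ with
\begin{equation}
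\label{eq:gap}
j_{b+1}-j_b\le s .
\end{equation}
Let $b(w)$ be the first such integer. Call a pair $(w,\omega)$ \emph{regular} if the following two conditions hold.
\begin{enumerate}[(a)]
\item $S_b\cap A_{j_b}\ne\emptyset$ for $b=b(w)$.
\item For every $j\in\{2,\dots,L\}$, every $a\in\{0,\dots,j-2\}$ and every seed $\sigma$, order the set $\{i\in A_{j-1}:\xi^\sigma_i=a\}$ by decreasing $w_i$, with ties broken by index. No element in the first $Q_{j-1}^2$ positions belongs to $H_j$.
\end{enumerate}

Fix $w$ and draw $\omega$ at random. The probability that (a) fails is bounded by \eqref{eq:hit}. For (b) at level $j$, condition on the first $j-1$ levels of $\omega$. The set in (b) depends only on $a$ and on the first $j-1$ levels of $\sigma$, so there are at most $L\Pi_{j-1}^3\le LQ_{j-1}^4$ such sets. Hence (b) fails at level $j$ with probability at most $LQ_{j-1}^6/Q_j\le L/Q_1^2$. For large $n$, the pair $(w,\omega)$ is therefore regular with probability at least $1-3L2^{-L}$.

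Given the estimates $y$, the algorithm lists the pairs $(y-\xi^\omega,\omega)$ over all seeds. Among the regular ones, it takes a pair $(w,\omega)$ with largest $h(w)$. It returns a candidate $i\in S_b\cap A_{j_b}$, where $b=b(w)$. If no pair is regular, it returns a candidate with largest estimate. Since every noise lies in $[0,L]$, its loss never exceeds $2L+s\le3L$.

Suppose that the true pair $(w',\omega')$ is regular, and write $H'_j$ and $A'_j$ for the sets of $\omega'$. By the choice of the algorithm, $h(w)\ge h(w')$. Put $a=\xi^\omega_i\ge j_b$ and $j=\xi^{\omega'}_i$. We claim that $j-a\le s+1$.

We may assume that $j\ge a+2$. The candidate $i$ lies in $H'_j$ and in the set $\{l\in A'_{j-1}:\xi^\omega_l=a\}$. By (b) for $(w',\omega')$ with $\sigma=\omega$, this set contains at least $Q_{j-1}^2$ candidates $l$ with $w'_l\ge w'_i$. Since $w+\xi^\omega=w'+\xi^{\omega'}$, each of them satisfies
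\[
w_l=w'_l+\xi^{\omega'}_l-a\ \ge\ w'_i+(j-1)-a=w_i-1 .
\]
They all lie in $S_{b+1}$, so $j-1\le j_{b+1}\le j_b+s\le a+s$ by \eqref{eq:gap}. This proves the claim.

It follows that
\[
w'_i=w_i-(j-a)\ge h(w)-(s-1)-(s+1)\ge h(w')-2s .
\]
Thus $R\le2s+9L^22^{-L}\le3s$ for large $n$. For every $\theta$ we conclude that $R^\theta/R\ge(s^2-1)/(6s)=\Omega(\sqrt{\ln\ln n})$. \qed

\end{document}
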